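# An Arrow Theorem for Two-Stage Multiple Kernel Learning on Independent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage multiple kernel learning (TS-MKL) trains a combination of base kernels to predict whether two instances share a label. Its guarantee bounds the final error in terms of the hinge loss $\varepsilon$ of this pairwise predictor. We show that this guarantee, when it is strong, cannot capture any gain from combining independent sources of information. Suppose that the base kernels act on independent views and that the labels are binary and balanced. If $\varepsilon\le 1/6$, then a single base kernel satisfies the same guarantee, with the same margin and with $\varepsilon$ reduced to $\varepsilon/2+O(\varepsilon^2)$. The constant $1/2$ is optimal. If no single view predicts the label with advantage above $\rho$, then every combination has $\varepsilon\ge 1-O(\rho^{2/3})$. The exponent $2/3$ is optimal. Neither bound depends on the number of kernels. We prove versions of the first result for weakly dependent views and, on additively separable problems, for non-linear combinations. Finally, we give a halfspace on the uniform cube for which weakly regularized TS-MKL keeps only one feature and has error close to $1/2$ on all large samples. Standard differentiable losses keep every relevant feature.

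## 1. Introduction

A common reason to use several kernels is that each describes a different aspect of the data. No one of them determines the label, and Multiple Kernel Learning (MKL) is expected to put the pieces together.

One-stage methods do this by fitting the kernel weights and the classifier jointly (Lanckriet et al., 2004). Two-stage methods first choose the weights by a criterion defined on pairs of instances, such as target alignment (Cristianini et al., 2001; Cortes et al., 2012). Kumar et al. (2012) recast the first stage as binary classification of pairs, and called the pair classifier a *K-classifier*. Their main theorem converts a K-classifier with hinge loss $\varepsilon$ into a classifier with error at most $\varepsilon$ plus a margin term. Kar (2013) completed the analysis with generalization bounds and oracle inequalities for the first stage.

These results assume that a good K-classifier exists. Kumar et al. note that a good kernel need not be a good K-classifier. Kar, drawing on an example of Balcan & Blum (2006), argues that a converse is unlikely. This leaves open whether the exceptions are unusual, or whether they include the problems for which one wants to combine kernels.

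In this paper we answer this question for base kernels that act on independent views of the instance, with balanced binary labels. There, a combination can be a good K-classifier only if the combination was unnecessary: one of its terms is already a good kernel. The statement and its proof resemble Arrow's theorem, with the views as voters.

Our bounds cover both ends of the range of $\varepsilon$. For $\varepsilon\le1/6$, one base kernel has hinge loss at most $\varepsilon/2+\frac54\varepsilon^2$ at the margin that Kumar et al. obtain for the whole combination (Theorem 3.1). When every view has advantage at most $\rho$, no linear K-classifier improves on the trivial loss $1$ by more than $500\rho^{2/3}$ (Theorem 3.5). Examples show that the constant $1/2$ and the exponent $2/3$ cannot be improved. With other constants, the first result extends to unbalanced labels and to views of bounded redundancy, including well-conditioned Gaussian views (Theorem 3.4). Non-linear K-classifiers face a similar limit when the label is a threshold of a sum over the views (Theorem 3.6).

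The limitation also affects the algorithm. We construct a noise-free halfspace on the uniform cube with $p$ features for which TS-MKL, with regularization at most $p^{-1/2}$ and enough data, gives weight zero to all features but one. Its error is then $1/2-O(p^{-1/4})$ (Theorem 4.2). The cause is the kink of the hinge loss: logistic and squared hinge losses keep every relevant feature (Proposition 4.3).

## 2. Method

Let $(X,Y)\sim P$, where $Y\in\{\pm1\}$ and $X=(X_1,\dots,X_p)$ consists of $p$ *views*. The base kernel $K_j$ is bounded, positive semi-definite, and depends only on view $j$. The views are *independent* if $X_1,\dots,X_p$ are mutually independent. This refers to their marginal law, not to their law given $Y$. The labels are *balanced* if $\mathbb EY=0$. They may be noisy.

Primes denote an independent copy of $(X,Y)$. The K-example and K-label of a pair are
$$z=\big(K_1(X_1,X_1'),\dots,K_p(X_p,X_p')\big),\qquad t=YY'.$$
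For weights $\mu\ge0$ and a margin $\gamma>0$, the K-space hinge loss is
$$\varepsilon=\mathbb E\left[1-\frac{t\,\mu\cdot z}{\gamma}\right]_+ .$$
Throughout, $R$ is a constant with $R^2\ge\gamma$ and $R^2\ge\sum_j\mu_jK_j(x_j,x_j)$ for all $x$. Theorem 3.1 of Kumar et al. states that, from $n$ examples and with probability $1-\delta$, the kernel $\sum_j\mu_jK_j$ yields a classifier with error at most
$$\varepsilon+O\left(\sqrt{\frac{R^4\ln(1/\delta)}{\gamma^2n}}\right).\tag{1}$$

We compare this with what subsets of the views can do. For $S\subseteq[p]$, let $X_S=(X_j)_{j\in S}$ and
$$f_S=\mathbb E[Y\mid X_S],\qquad a_S=1-\mathbb E|f_S|,\qquad q_S=\mathbb E(Y-f_S)^2 .$$
The Bayes error from $X_S$ is $a_S/2$, and $q_S=1-\mathbb Ef_S^2\le2a_S$. Write $V=q_\emptyset=\operatorname{Var}Y$. The *best single-view advantage* is $\rho=\max_j\mathbb E|f_{\{j\}}|$.

The *redundancy* $\Lambda\in[1,\infty]$ is the least constant such that
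$$q_{S\cap T}\le\Lambda\,(q_S+q_T)\qquad\text{for all }S,T\subseteq[p].\tag{2}$$
It is large when two sets of views both predict the label but their common part does not. Independent views have $\Lambda=1$. Jointly Gaussian views whose covariance has condition number $\kappa$ have $\Lambda\le(\kappa+1)/2$, whatever the labels. Both facts are proved in Section A.1.

Our approach rests on one observation. Suppose the views in $S$ cannot tell the label of $X$, and the remaining views cannot tell the label of $X'$. Then no base kernel can tell whether the two labels agree. So a small pairwise loss forces one side of every split to predict the label. When redundancy is bounded, these winning sides must all contain one common view.

### 2.1. Connection to Social Choice

A K-classifier judges a pair using only what each view reports about that pair. This is the analogue of independence of irrelevant alternatives, and independent views play the role of an unrestricted domain of preferences (Arrow, 1951). The combinatorial step in our proof is the classical argument on decisive coalitions (Kirman & Sondermann, 1972).

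Fishburn & Rubinstein (1986) study exact aggregation of equivalence relations. Quantitative forms of Arrow's theorem are due to Kalai (2002), Friedgut et al. (2002) and Mossel (2012). In our setting the reports are arbitrary real kernels, and the conclusion must give a large-margin classifier in the feature space of one of them. Muandet (2022) proves an Arrow-type theorem in machine learning, concerning axioms on learning algorithms.

### 2.2. Connection to Secret Sharing and Property Testing

A linear K-classifier computes the product $YY'$ as a sum of local terms. In multiplicative secret sharing, this is impossible when two uninformed sets of players cover all players (Barkol et al., 2010). Lemma 3.2 is a hinge-loss analogue of that obstruction which also preserves the margin. For non-linear K-classifiers we exchange views between the two instances of a pair. Four-point checks of this kind are used in direct sum testing (Dinur & Golubev, 2019; Westover et al., 2025).

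## 3. Theoretical Results

All proofs are in the Supplementary Material. We use the notion of a good kernel from Kumar et al., with the classifier ranging over the unit ball.

**Definition.** A kernel with feature map $\phi$ is *$(\eta,\theta)$ good* if some $w$ with $\|w\|\le1$ satisfies $\mathbb E[1-Y\langle w,\phi(X)\rangle/\theta]_+\le\eta$.

Kumar et al. derive (1) by showing that $\sum_j\mu_jK_j$ is $(\varepsilon,\gamma/R)$ good. Our main result gives a stronger conclusion for one term of this sum.

**Theorem 3.1.** *Let the views be independent and the labels balanced. If $\varepsilon\le1/6$, then for some $j$ the kernel $\mu_jK_j$ is*
$$\left(\frac\varepsilon2+\frac54\varepsilon^2,\ \frac\gamma R\right)\text{ good.}$$

By Lemma 3.3 of Kumar et al., this one kernel satisfies (1) with $\varepsilon$ replaced by $3\varepsilon/4$ and with the same margin term.

The proof uses two lemmas, neither of which assumes independence. Let $H_S$ be the least $\eta$ for which $\sum_{j\in S}\mu_jK_j$ is $(\eta,\gamma/R)$ good. Every function of $X_S$ has hinge loss at least $a_S$, so $H_S\ge a_S$. The first lemma says that if the views outside $S$ are uninformative, then the kernels in $S$ are good.

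**Lemma 3.2.** *Let $S\subseteq[p]$ and $b=a_{S^c}$. Then $\varepsilon\ge u(2b-u)$ for every $u$ with $0\le u\le\min\{H_S,b\}$.*

The second lemma passes from splits to a single view.

**Lemma 3.3.** *Suppose that $\min\{a_S,a_{S^c}\}\le\theta$ for every $S$, that $\Lambda<\infty$, and that $6\Lambda^2\theta<V$. Then $a_{\{j\}}\le\theta<a_{[p]\setminus\{j\}}$ for some $j$.*

The same lemmas handle dependent views and unbalanced labels.

**Theorem 3.4.** *For any $P$ with $\Lambda<\infty$, if $\varepsilon<V^2/(24\Lambda^3)$, then some $\mu_jK_j$ is $(4\Lambda\varepsilon/V,\ \gamma/R)$ good.*

Theorem 3.1 still allows many weak views to add up to a moderately good K-classifier. The next result excludes this.

**Theorem 3.5.** *Let the views be independent and the labels balanced. For all base kernels, all weights (even of mixed sign) and all $\gamma>0$,*
$$\varepsilon\ge1-500\,\rho^{2/3}.$$

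For example, let $Y$ be the majority of an odd number $p$ of uniform bits, each bit being a view. The problem is linearly separable, but $\rho\le p^{-1/2}$. Hence $\varepsilon\ge1-O(p^{-1/3})$ for every choice of base kernels.

Kumar et al. propose non-linear K-classifiers as an extension. These can combine independent views: if $Y$ is the product of the bits $X_j$ and $z_j=X_jX_j'$, then $\prod_jz_j=t$. On problems that a linear combination of the base kernels can separate, however, one view must again suffice.

**Theorem 3.6.** *Let the views be independent, and let $Y=\operatorname{sign}\sum_jg_j(X_j)$ be balanced, for some real functions $g_j$. If any measurable $h:\mathbb R^p\to\mathbb R$ has K-space error $\Pr[t\,h(z)\le0]=\eta\le1/100$, then some single view has Bayes error at most $8\eta$.*

Here and below, $\operatorname{sign}0=1$ unless stated otherwise.

## 4. Evaluation on Explicit Examples

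We now test the bounds and the algorithm on distributions that can be analyzed directly. In all of them the views are scalars and $K_j(x_j,x_j')=x_jx_j'$.

### 4.1. Noisy Copies of the Label

Let $p=1$, let $X_1$ be a uniform sign, and let $Y$ be $X_1$ flipped with probability $\eta<1/2$. With $\mu_1=\gamma=R=1$ we have $\varepsilon=4\eta(1-\eta)$. Every classifier has hinge loss at least $2\eta\ge\varepsilon/2$. So the leading constant in Theorem 3.1 is optimal.

Some limit on redundancy is also necessary. Let $Y$ be a uniform sign and $X_j=Y\sigma_j$, where the $\sigma_j$ are signs with mean $\rho>0$, independent of each other and of $Y$. With uniform weights $1/p$, the variable $t\,\mu\cdot z$ has mean $\rho^2$ and variance at most $1/p$. Taking $\gamma=\rho^2$ gives $\varepsilon\le1/(\rho^2\sqrt p)$, while every single view has hinge loss at least $1-\rho$. K-classifiers can therefore exploit views that repeat the same information.

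### 4.2. Sparse Majority

Majorities of rarely active features show that Theorem 3.5 is tight up to a logarithmic factor.

**Proposition 4.1.** *There are an absolute constant $c>0$ and a sequence of problems, with independent views, balanced labels and $0<\rho\to0$, for which equal weights and a suitable $\gamma$ give*
$$\varepsilon\le1-c\left(\frac{\rho}{\ln(1/\rho)}\right)^{2/3}.$$

For small $\rho$, this is below the hinge loss of every single view, which is at least $1-\rho$. Thus Theorem 3.1 needs some upper limit on $\varepsilon$ even if one only asks for an $(\varepsilon,\gamma/R)$ good base kernel.

### 4.3. The Output of TS-MKL on a Halfspace

On $n$ examples, TS-MKL solves
$$\min_{\mu\ge0}\ \frac\lambda2\|\mu\|_2^2+\frac{2}{n(n+1)}\sum_{1\le i\le k\le n}\ell(t_{ik}\,\mu\cdot z_{ik}),\tag{3}$$
with $\ell(u)=[1-u]_+$. On the uniform cube our base kernels are centered and have unit variance, matching the preprocessing of Kumar et al.

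**Theorem 4.2.** *For every sufficiently large $p$, there is a noise-free halfspace under the uniform distribution on $\{\pm1\}^p$ with the following property. Almost surely, for all large $n$ and all $0\le\lambda\le p^{-1/2}$, the unique solution of (3) with the hinge loss has exactly one non-zero weight. Every classifier that accesses its input only through the learned kernel has error at least $1/2-10p^{-1/4}$.*

The proof shows that this solution also uniquely minimizes the expected K-space hinge loss. Selecting $\lambda$ by that loss, as Kumar et al. do through validation, therefore favors it. A change of loss avoids the collapse.

**Proposition 4.3.** *Let $X$ be uniform on $\{\pm1\}^p$ and $Y=\operatorname{sign}(w\cdot X)$, with no ties. Let $\ell$ be convex, differentiable and non-increasing, with $\ell'(0)<0$, and fix $\lambda>0$. Almost surely, for all large $n$, the solution of (3) gives positive weight to every feature on which $Y$ depends. The learned kernel then separates the two classes.*

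Target alignment also keeps these features in the population limit. The $z_j$ are orthonormal, so its weights are proportional to $(\mathbb E\,YX_j)^2$, which is positive for every relevant feature of a halfspace. In Theorem 4.2, then, the K-classifier with the smallest hinge loss gives a far worse kernel than alignment does.

## 5. Conclusions and Future Work

For balanced binary problems with independent views, a small K-space hinge loss implies that one base kernel is already good, and uniformly weak views imply a nearly trivial loss. Both are statements about population quantities, so sharper generalization bounds cannot change them. Minimizing the hinge loss can also remove the features that the second stage needs.

Several questions remain. We have not determined the largest constant that can replace $1/6$ in Theorem 3.1. A factor $\ln^{2/3}(1/\rho)$ separates Theorem 3.5 from Proposition 4.1. For more than two classes, it is natural to ask whether a set of views whose size depends only on the number of classes always suffices.

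## Supplementary Material

### A.1. Bounds on the Redundancy

Fix $S,T$. Suppose that, given $X_{S\cap T}$, every function of $X_{S\setminus T}$ has correlation at most $\tau<1$ with every function of $X_{T\setminus S}$. Put $\tilde Y=Y-f_{S\cap T}$, $g=f_S-f_{S\cap T}$ and $h=f_T-f_{S\cap T}$. In $L_2(P)$ we have $\langle g,h\rangle\le\tau\|g\|\|h\|$, so
$$\|g\|^2+\|h\|^2=\langle\tilde Y,g+h\rangle\le\|\tilde Y\|\sqrt{(1+\tau)(\|g\|^2+\|h\|^2)}.$$
Hence $q_S+q_T=2\|\tilde Y\|^2-\|g\|^2-\|h\|^2\ge(1-\tau)q_{S\cap T}$.

For independent views, $\tau=0$. For Gaussian views, the conditional covariance is a Schur complement of a principal submatrix, so its condition number is at most $\kappa$. Wielandt's inequality then bounds the correlation of linear functions of disjoint blocks by $(\kappa-1)/(\kappa+1)$. For jointly Gaussian vectors, the maximal correlation is attained by linear functions (Kolmogorov & Rozanov, 1960). This gives $\Lambda\le(\kappa+1)/2$. ∎

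### A.2. Proof of Lemma 3.2

Let $\phi_j$ be a feature map of $\mu_jK_j$. Put $v=Y(\phi_1(X_1),\dots,\phi_p(X_p))/\sqrt\gamma$ and $r=R/\sqrt\gamma\ge1$. Then $\|v\|\le r$ and
$$\varepsilon=\mathbb E[1-\langle v,v'\rangle]_+,\qquad H:=H_S=\min_{\|w\|\le r}\mathbb E[1-\langle w,v_S\rangle]_+ ,$$
where $v_S$ keeps the blocks in $S$.

Write the last expectation as the maximum of $\mathbb E\,\alpha(1-\langle w,v_S\rangle)$ over functions $\alpha(X,Y)\in[0,1]$. This expression is affine and weakly continuous in each argument, and both domains are convex and weakly compact. The minimax theorem gives an $\alpha$ with
$$r\,\|\mathbb E\,\alpha v_S\|=\mathbb E\alpha-H.$$

Let $\beta=(1-|f_{S^c}|)/(1+Yf_{S^c})$; the denominator is almost surely positive. Then $\beta\in[0,1]$, $\mathbb E\beta=b$, and $\mathbb E[\beta Y\mid X_{S^c}]=0$. In particular, $\mathbb E\,\beta v_{S^c}=0$.

Put $m=\min\{\alpha,\beta\}$ and weight pairs by
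$$\omega=\alpha\beta'+\beta\alpha'-mm'.$$
Clearly $\omega\ge0$. The rearrangement inequality gives $\omega\le\max\{\alpha,\beta\}\max\{\alpha',\beta'\}\le1$. Therefore
$$\varepsilon\ge\mathbb E\,\omega(1-\langle v,v'\rangle)=2b\,\mathbb E\alpha-(\mathbb Em)^2-2\langle\mathbb E\,\alpha v_S,\mathbb E\,\beta v_S\rangle+\|\mathbb E\,mv\|^2.$$

Define $s\in[0,\mathbb Em]\subseteq[0,b]$ by $\|\mathbb E\,mv\|=r(\mathbb Em-s)$. Since $\beta\ge m$,
$$\|\mathbb E\,\beta v\|\le\|\mathbb E\,mv\|+r(b-\mathbb Em)=r(b-s).$$
So the inner product above is at most $(\mathbb E\alpha-H)(b-s)$. Using $r\ge1$ and then $\mathbb E\alpha\ge\mathbb Em$,
$$\varepsilon\ge2H(b-s)+2s\,\mathbb E\alpha-(\mathbb Em)^2+(\mathbb Em-s)^2\ge2H(b-s)+s^2.$$
For $u\le H$, the right side is at least $2u(b-s)+s^2=u(2b-u)+(s-u)^2$. ∎

### A.3. Proof of Lemma 3.3

Call $S$ *decisive* if $a_S\le\theta$. For decisive sets $S,T,U$, two applications of (2) give
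$$q_{S\cap T\cap U}\le\Lambda^2(q_S+q_T+q_U)\le6\Lambda^2\theta<q_\emptyset .$$
So any three decisive sets, not necessarily distinct, have a common element.

Take a smallest decisive set $S$. It is non-empty; let $j\in S$. If $|S|\ge2$, then neither $\{j\}$ nor $S\setminus\{j\}$ is decisive, so both their complements are. These two complements and $S$ have empty intersection, a contradiction. Hence $S=\{j\}$. Its complement is disjoint from it and so is not decisive. ∎

### A.4. Proof of Theorem 3.1

Fix $S$, and write $a=a_S$ and $b=a_{S^c}$. Let $g=\operatorname{sign}f_S$ and $h=\operatorname{sign}f_{S^c}$, so that $\mathbb E|Y-g|=a$ and $\mathbb E|Y-h|=b$. Balance gives $|\mathbb Eg|\le a$ and $|\mathbb Eh|\le b$. By independence,
$$1-a-b\le1-\mathbb E|g-h|=\mathbb E\,gh=\mathbb Eg\,\mathbb Eh\le ab.$$
Thus
$$b\ge\frac{1-a}{1+a}.\tag{4}$$

Let $\psi(u)=2u(1-u)/(1+u)-u^2$. This function is concave on $[0,1]$, with $\psi(0)=0$. Both $\psi(1/8)=103/576$ and $\psi(\sqrt2-1)=(\sqrt2-1)^2$ exceed $1/6$. It follows that, for $u\in[0,1]$,
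$$\max\{u^2,\psi(u)\}\le1/6\quad\Longrightarrow\quad u<1/8.\tag{5}$$

If $a\le b$, then Lemma 3.2 and (4) give $\varepsilon\ge a(2b-a)\ge\max\{a^2,\psi(a)\}$, so $a<1/8$. Lemma 3.3 therefore applies with $\theta=1/8$ and $\Lambda=V=1$. It gives a $j$ with $a_{\{j\}}\le1/8$.

Now let $S=\{j\}$ and $H=H_S$. By (4), $b\ge7/9$. If $H>b$, Lemma 3.2 would give $\varepsilon\ge b^2>1/6$. So $H\le b$. Since $H\ge a$, inequality (4) also gives $b\ge(1-H)/(1+H)$. Hence
$$\varepsilon\ge H(2b-H)\ge\max\{H^2,\psi(H)\},$$
and $H<1/8$ by (5). Concavity gives $\psi(H)\ge8\psi(1/8)H\ge\frac{10}7H$, so $H\le0.7\varepsilon$. Finally, $\psi(H)\ge2H-5H^2$ gives
$$H\le\frac\varepsilon2+\frac52(0.7\varepsilon)^2\le\frac\varepsilon2+\frac54\varepsilon^2.\qquad∎$$

### A.5. Proof of Theorem 3.4

For every $S$, inequality (2) gives $V\le\Lambda(q_S+q_{S^c})\le4\Lambda\max\{a_S,a_{S^c}\}$. Lemma 3.2, applied to the side with the smaller value, gives $a_Sa_{S^c}\le\varepsilon$. Hence
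$$\min\{a_S,a_{S^c}\}\le\theta:=4\Lambda\varepsilon/V.$$
The hypothesis says that $6\Lambda^2\theta<V$. So Lemma 3.3 gives a $j$ for which $b=a_{[p]\setminus\{j\}}$ exceeds $a_{\{j\}}$. Then $b\ge V/(4\Lambda)$, and so $b^2>\varepsilon$. By Lemma 3.2, $H_{\{j\}}\le b$ and $H_{\{j\}}\le\varepsilon/b\le\theta$. ∎

### A.6. Proof of Theorem 3.5

The claim is trivial if $\rho>10^{-4}$ or $\varepsilon\ge1$, so assume neither holds.

The variables $Z_j=(X_j,X_j')$ are independent. We have $\mathbb Et=0$ and
$$W_j:=\mathbb E[t\mid Z_j]=f_j(X_j)f_j(X_j'),$$
where $f_j=f_{\{j\}}$. The $f_j$ are projections of $Y$ onto orthogonal subspaces, so $\sum_j\mathbb Ef_j^2\le1$. By Cauchy–Schwarz,
$$\sum_j\mathbb EW_j^2\le\sum_j\mathbb E|W_j|^{3/2}=\sum_j\big(\mathbb E|f_j|^{3/2}\big)^2\le\sum_j\mathbb E|f_j|\,\mathbb Ef_j^2\le\rho.\tag{6}$$
Put $k_j=\mu_jz_j/\gamma$. Then $1-\varepsilon=\mathbb E\min\{t\sum_jk_j,1\}$.

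*Step 1: remove the pairs on which one view is informative.* Let $B_j=\{|W_j|>1/10\}$. By (6), $\sum_j\Pr(B_j)\le32\rho$. Define
$$m_j=\mathbb E[k_j\mid B_j^c],\qquad\xi_j=(k_j-m_j)\mathbf 1_{B_j^c},\qquad G=\sum_j(m_j+\xi_j),\qquad M=\mathbb E|G|.$$
The $\xi_j$ are independent and centered, so $\mathbb E|G-\xi_j|\le M$ by Jensen's inequality. Outside $\bigcup_jB_j$ we have $G=\sum_jk_j$. On $B_j$, $G$ equals $G-\xi_j$, which is independent of $Z_j$. Therefore
$$1-\varepsilon\le\mathbb E\min\{tG,1\}+32\rho(1+M).\tag{7}$$

*Step 2: bound $M$.* Let $Q=(\sum_j\xi_j^2)^{1/2}$. Khinchin's inequality states that $\|c\|_2\le\sqrt2\,\mathbb E|\sum_j\sigma_jc_j|$ for independent uniform signs $\sigma_j$ (Szarek, 1976). With independent copies $\tilde\xi_j$, it gives
$$\mathbb EQ\le\sqrt2\,\mathbb E\Big|\sum_j\sigma_j(\xi_j-\tilde\xi_j)\Big|=\sqrt2\,\mathbb E\Big|\sum_j(\xi_j-\tilde\xi_j)\Big|\le2\sqrt2\,M.$$

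We next use the weighted Cauchy–Schwarz step from the proof of Fefferman's martingale inequality (Garsia, 1973). Let $\bar W_j=W_j\mathbf 1_{B_j^c}$ and $Q_j=(Q^2-\xi_j^2)^{1/2}$. Then $Q_j$ is independent of $Z_j$, and $Q\le Q_j+\xi_j^2/Q$, with $0/0=0$. By (6), $\sum_j\mathbb E\,\bar W_j^2Q\le(\rho+0.01)\,\mathbb EQ$. Hence
$$\mathbb E\,tG=\sum_j\mathbb E\,\bar W_j\xi_j\le\Big(\sum_j\mathbb E\,\bar W_j^2Q\Big)^{1/2}\Big(\sum_j\mathbb E\frac{\xi_j^2}Q\Big)^{1/2}\le\sqrt{\rho+0.01}\;\mathbb EQ\le0.3M.$$
Since $\min\{u,1\}\le1+(u-|u|)/2$, inequality (7) yields
$$0<1-0.35M+0.0032(1+M).$$
So $M<3$ and $\mathbb EQ<9$.

*Step 3: bound the gain.* Let $T=1000$ and $U=\sum_j\min\{\xi_j^2/T^2,1\}$. Independence and the bound $e^{-u}\le1-u/2$ on $[0,1]$ give $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Also $1-e^{-U}\le\sqrt U\le Q/T$, so $\mathbb Ee^{-U}\ge0.991$. Thus $\mathbb EU\le1/50$.

Let $L=\sum_j\mathbb E|\xi_j|\mathbf 1\{|\xi_j|>T\}$. Apply Hölder's inequality and (6) to the terms with $|\xi_j|\le T$, and $|\bar W_j|\le1/10$ to the others. This gives
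$$\mathbb E\,tG\le\rho^{2/3}(T^3\,\mathbb EU)^{1/3}+\frac L{10}\le300\rho^{2/3}+\frac L{10}.\tag{8}$$

*Step 4: large terms lose more than they gain.* Condition on a value of $Z_j$ with $|\xi_j|>T$. Then $B_j$ does not occur, and:

- $t\xi_j>0$ with probability at least $0.45$;
- $|G-\xi_j|>T/4$ with probability at most $4M/T\le0.012$;
- some other $|\xi_i|$ exceeds $T$ with probability at most $\mathbb EU\le0.02$.

So, with conditional probability at least $0.4$, $j$ is the only index with $|\xi_j|>T$, and $tG-1\ge|\xi_j|/2$. These events are disjoint for different $j$. Hence $\mathbb E[tG-1]_+\ge L/5$.

By (8), $\mathbb E\min\{tG,1\}=\mathbb E\,tG-\mathbb E[tG-1]_+\le300\rho^{2/3}$. Then (7) gives $1-\varepsilon\le300\rho^{2/3}+128\rho\le500\rho^{2/3}$. ∎

### A.7. Proof of Theorem 3.6

Fix $S$. Write $A=X_S$, $B=X_{S^c}$ and $Y=F(A,B)$. The pairs $((A,B),(A',B'))$ and $((A,B'),(A',B))$ have the same law, by independence. They also have the same K-example, because kernels are symmetric. If $h$ classifies both correctly, then
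$$F(A,B)F(A',B')=F(A,B')F(A',B).$$
This identity thus fails with probability at most $2\eta$. Fixing a suitable value of $(A',B')$ gives sign-valued functions $u,v$ with $\Pr[Y\ne u(A)v(B)]\le2\eta$.

Let $\pi_u,\pi_v\le1/2$ be the probabilities of the less likely values of $u$ and $v$. We claim that $\pi_u\pi_v\le2\eta$, and may assume that both are positive. Draw independent $A_\pm$ conditioned on $u=\pm1$, and $B_\pm$ conditioned on $v=\pm1$. The score $\sum_jg_j$ has the same total on $(A_+,B_+),(A_-,B_-)$ as on $(A_+,B_-),(A_-,B_+)$. So $F$ differs from $uv$ on at least one of these four points. The conditional probabilities of disagreement in the four cells therefore sum to at least $1$. Each cell has mass at least $\pi_u\pi_v$, which proves the claim.

Since $Y$ is balanced, $\pi_u+\pi_v\ge1/2-2\eta\ge0.48$. Say $\pi_v\le\pi_u$. Then $\pi_v\le\sqrt{0.02}$, so $\pi_u>1/3$, and hence $\pi_v\le6\eta$. One of $\pm u(A)$ thus predicts $Y$ with error at most $8\eta$.

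We have shown that $\min\{a_S,a_{S^c}\}\le16\eta<1/6$ for every $S$. Lemma 3.3 completes the proof. ∎

### A.8. Proof of Proposition 4.1

For an integer $N\ge16$, put $p=\lfloor N^2/\ln N\rfloor$, $q=N/p$ and $L=pq^2\in[\ln N,2\ln N]$. Let the $X_j$ be independent, equal to $+1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise. Let $Y$ be the sign of $\Sigma=\sum_jX_j$, with ties broken by a fair coin. The labels are balanced.

We have $\mathbb E\Sigma^2=N$ and $\mathbb E\Sigma^4\le4N^2$, so Hölder's inequality gives $\sqrt N/2\le\mathbb E|\Sigma|\le\sqrt N$. By symmetry, $f_{\{j\}}$ is a multiple of $X_j$, and $\rho=\mathbb E\,YX_j=\mathbb E|\Sigma|/p$. Hence $\rho=\Theta(N^{-3/2}\ln N)$.

Take all weights equal to $1$ and $\gamma=3L$. For $D=\sum_jX_jX_j'$,
$$\mathbb E\,tD=p\rho^2\ge\frac L{4N},\qquad\mathbb Ee^{\pm D}=\big(1+q^2(\cosh1-1)\big)^p\le e^L.$$
So $\mathbb E[tD-\gamma]_+\le\mathbb Ee^{|D|-\gamma}\le2e^{-2L}\le2/N^2$. Therefore
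$$1-\varepsilon=\frac{\mathbb E\,tD-\mathbb E[tD-\gamma]_+}\gamma\ge\frac1{24N}.$$
Since $(\rho/\ln(1/\rho))^{2/3}=\Theta(1/N)$, the result follows. ∎

### A.9. Proof of Theorem 4.2

Index the features by $0,\dots,m$, where $m=p-1$. Choose an integer $w\in[20m^{1/4},20m^{1/4}+2]$ with $m+w$ odd, and set
$$Y=\operatorname{sign}\Big(wX_0+\sum_{j=1}^mX_j\Big).$$
Put $c_j=\mathbb E\,YX_j$, so that $\mathbb E\,tz_j=c_j^2$. By the Berry–Esseen theorem,
$$c_0=\Pr\Big[\Big|\sum_{j\ge1}X_j\Big|<w\Big]=\big(20\sqrt{2/\pi}+o(1)\big)m^{-1/4}.$$
For large $m$ we thus have $128/\sqrt m\le c_0^2\le1/4$ and $c_0\le20p^{-1/4}$. Symmetry and Bessel's inequality give $c_j^2\le1/m$ for $j\ge1$. We show that the solution is $e_0=(1,0,\dots,0)$.

Let $E=\{t=z_0\}$ and $Z=z_0\sum_{j\ge1}z_j$. Since $\mathbf 1_E=(1+tz_0)/2$, we have $\Pr(E)\ge1/2$ and $\mathbb E\,\mathbf 1_Ez_0z_j=c_j^2/2\ge0$ for $j\ge1$. The variable $Z$ is a sum of $m$ independent uniform signs, so $\Pr[|Z|>\sqrt m/4]\ge3/4$ for large $m$. Hence $\mathbb E\,\mathbf 1_E|Z|\ge\sqrt m/16$. As $\mathbb E\,\mathbf 1_EZ\ge0$, it follows that $\mathbb E\,\mathbf 1_E[Z]_+\ge\sqrt m/32$. By symmetry,
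$$\mathbb E\,\mathbf 1_E\mathbf 1\{Z>0\}z_0z_j\ge\frac1{32\sqrt m}\qquad(j\ge1).$$

A feasible direction at $e_0$ has the form $(-s,\nu)$, with $s\in\mathbb R$ and $\nu\ge0$. From $[1-u]_+=1-u+[u-1]_+$, the one-sided derivative of the expected hinge loss in this direction is
$$\Delta=sc_0^2-\sum_{j\ge1}\nu_jc_j^2+\mathbb E\,\mathbf 1_E\Big[z_0\sum_{j\ge1}\nu_jz_j-s\Big]_+.$$
Apply $[u]_+\ge\chi u$ with
$$\chi=\tfrac12c_0^2\,\mathbf 1\{Z>0\}+\tfrac78\,\mathbf 1\{s<0\}\in[0,1].$$
Each $\nu_j$ then has coefficient at least $c_0^2/(64\sqrt m)-1/m\ge1/m$. The terms in $s$ contribute at least $sc_0^2/2$ if $s\ge0$, and at least $(\frac7{16}-\frac14)|s|$ if $s<0$. Hence
$$\Delta\ge\tfrac12c_0^2|s|+\|\nu\|_1/m.$$
The regularizer adds $-\lambda s\ge-c_0^2|s|/4$.

The K-space is finite. By the strong law for U-statistics, the empirical frequency of each $(z,t)$ converges almost surely to its probability; the $n$ diagonal pairs have vanishing weight. So the empirical directional derivatives converge uniformly over directions of unit length. For large $n$ they are all positive, simultaneously for all $\lambda\le p^{-1/2}$. By convexity, $e_0$ is then the unique solution of (3).

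The learned kernel is $x_0x_0'$. Every function of $X_0$ has error at least $(1-c_0)/2\ge1/2-10p^{-1/4}$. ∎

### A.10. Proof of Proposition 4.3

Let $\mu$ minimize the population version of (3). Suppose that $Y$ depends on feature $j$ and that $\mu_j=0$. Then $K=\mu\cdot z$ does not involve $X_j$ or $X_j'$. Write
$$t\,\ell'(tK)=A-tB,\qquad A=\frac{\ell'(K)-\ell'(-K)}2,\qquad B=-\frac{\ell'(K)+\ell'(-K)}2.$$
The assumptions on $\ell$ give $B\ge-\ell'(0)/2>0$. Also $\mathbb E\,Az_j=0$.

Let $D_j=\mathbb E[YX_j\mid X_{[p]\setminus\{j\}}]$. A halfspace is monotone in each coordinate, so $D_j$ does not change sign. It is not identically zero, since $Y$ depends on feature $j$. The partial derivative of the objective in $\mu_j$ is therefore
$$-\mathbb E\,Btz_j=-\mathbb E\,BD_jD_j'<0,$$
which contradicts optimality.

The empirical objectives are $\lambda$-strongly convex and almost surely converge uniformly on compact sets. Their minimizers thus converge to $\mu$, and eventually give positive weight to every relevant feature. Finally, averaging $w\cdot X$ over the irrelevant features does not change its sign. So the relevant features separate the classes linearly. ∎
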